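# Repairing the Beeline Tariff: Cheapest Tickets and Paths of Minimum Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A beeline tariff charges for the Euclidean distance between the first and the last station of a journey. Extending a journey can therefore make it cheaper. We ask for the smallest price increase that removes this defect, and whether cheapest tickets can still be computed afterwards.

For an increasing and subadditive price function, the smallest repair charges for the *diameter* of the journey. We show that a path of minimum diameter can be found in polynomial time if the edges are straight and do not cross, and in near-linear time if the coordinates are also polynomially bounded integers. If deleting $k$ edges from a network of size $n$ leaves a plane drawing, time $O(2^k n^2\log n)$ suffices. In general the problem is NP-hard, even in series-parallel networks, and under the Exponential Time Hypothesis it cannot be solved in $2^{o(k)}$ times polynomial time. For plane networks, we also give two polynomial algorithms that include the travel time. One finds a fastest path among those whose diameter equals the beeline distance. The other, in the real RAM model, minimizes travel time plus a nonnegative multiple of the perimeter of the convex hull of the path.

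## 1 Introduction

Mobile ticketing makes it easy to charge passengers by the beeline distance of their journey. In their study of the cheapest ticket problem, Schöbel and Urban [SU21] examine this and many other fare structures with respect to two requirements:

- **No-stopover property:** Splitting a ticket never lowers the price.
- **No-elongation property:** A ticket for a longer path never costs less than a ticket for a part of it.

Distance tariffs and basic zone tariffs meet both requirements under mild conditions on the prices. The beeline tariff violates the second one even for affine prices, because a path may turn back towards its origin. In [SU25], the same authors regard this failure as inherent and point to check-in/check-out systems as the way to limit its effect.

We ask what happens if the tariff itself is changed: *what is the smallest price increase that gives the beeline tariff both properties, and is the cheapest ticket problem still tractable afterwards?*

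The first part has a short answer. For an increasing and subadditive price function, one has to charge for the largest Euclidean distance between any two stations of the path. We call this the *diameter tariff*. The second part is the main subject of this paper. The diameter is not additive, and parts of a cheapest path need not be cheapest paths, so shortest path algorithms do not apply. We show that the complexity is governed by the number of *overpasses*, i.e., edges that have to be deleted to make the straight-line drawing of the network plane. Table 1 lists the results.

**Table 1:** Overview of the results. The network has size $n$.

| Task | Network | Result |
|---|---|---|
| minimum diameter | plane, integer coordinates in $[-U,U]$ | $O(n\log^4 n\log U)$ (Theorem 9) |
| minimum diameter | $k$ overpasses | $O(2^kn^2\log n)$ (Theorem 8) |
| minimum diameter | series-parallel, $k$ overpasses | NP-hard; no $2^{o(k)}\cdot\mathrm{poly}$ time under ETH (Theorem 12) |
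| minimum time, diameter equal to beeline distance | plane | one minimum cut (Theorem 14) |
| minimum time plus multiple of hull perimeter | plane | polynomial on a real RAM (Theorem 18) |

We are not aware of earlier work on these path problems. Euler and Borndörfer [EB19] handle fare structures without subpath optimality, but without a polynomial bound on the runtime. The closest geometric results concern the choice of one point from each of several given sets. Minimizing the diameter of the chosen points is NP-hard [AH00], even in the Euclidean plane [FX10], and Chen and Freedman [CF07] transfer this hardness to cycles in a given homology class. With only two alternatives per choice, a reduction to 2-SAT is standard. NP-hardness for paths is therefore to be expected. What is new is that the paths of a plane network can be encoded with two alternatives per choice, and that the resulting single-exponential dependence on $k$ is optimal under the Exponential Time Hypothesis (ETH).

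For the perimeter, Díaz-Báñez et al. [DKP+15] find in polynomial time a shortest polygon containing an endpoint of each of a set of disjoint segments. They also show NP-hardness for crossing segments and fixed-parameter tractability in their number. Their result does not cover our setting, in which the alternatives come from faces that may wind around each other and are coupled by the travel time. Our use of cuts between the two sides of a path is related to the treatment of barriers in an open belt in [KLA05].

Section 2 introduces the diameter tariff. Section 3 settles the complexity of its cheapest ticket problem, and Section 4 adds the travel time. Open questions are collected in Section 5.

## 2 Fare Structures and the Diameter Tariff

We use the model of [SU21]. A *public transport network (PTN)* is a simple, connected, undirected graph $G=(V,E)$. Its stations are distinct points in the plane, and we set $n:=|V|+|E|$. A path may repeat stations. We write $V(W)$ for the stations of a path $W$, $W[u,v]$ for a subpath, and $W_1+W_2$ for a concatenation.

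A *fare structure* $p$ gives each path a nonnegative price. It has the *no-stopover property* if always $p(W_1+W_2)\le p(W_1)+p(W_2)$. It has the *no-elongation property* if $p(W')\le p(W)$ whenever $W'$ is a subpath of $W$. (The definition in [SU21] only deletes the last station. This is equivalent if prices do not depend on the direction of travel.)

A *ticket* for $W=W_1+\dots+W_m$ consists of paths $H_1,\dots,H_m$ such that $W_j$ is a subpath of $H_j$, and it costs $\sum_j p(H_j)$. If both properties hold, no ticket for $W$ costs less than $p(W)$ [SU21]. A cheapest path between two stations then yields a cheapest ticket.

Throughout, $P\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is a price function, and "increasing" is meant in the weak sense. The *beeline tariff* charges $P(\|x-y\|)$ for every path from $x$ to $y$.

**Definition 1.** The *diameter* of a path $W$ is $d(W):=\max\{\|u-v\|:u,v\in V(W)\}$. The *diameter tariff* w.r.t. $P$ is the fare structure $p(W)=P(d(W))$.

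**Theorem 2.** *Let $P$ be increasing, and let $p_0$ and $p$ be the beeline tariff and the diameter tariff w.r.t. $P$.*

1. *The diameter tariff has the no-elongation property, and $p\ge p_0$. If $P$ is subadditive, it also has the no-stopover property.*
2. *Every fare structure $p'\ge p_0$ with the no-elongation property satisfies $p'\ge p$.*
3. *Every fare structure $p'\le p_0$ with the no-elongation property satisfies $p'\le P(0)$.*

*Proof.* The diameter of a path is at least the distance between its ends and at least the diameter of any subpath. Since $W_1$ and $W_2$ share a station, the triangle inequality gives $d(W_1+W_2)\le d(W_1)+d(W_2)$. This proves the first claim.

If $u,v$ attain $d(W)$, then $p'(W)\ge p'(W[u,v])\ge P(\|u-v\|)=p(W)$, which is the second claim.

For the third claim, let $H$ traverse $W$ forwards and then backwards. Then $p'(W)\le p'(H)\le p_0(H)=P(0)$. ∎

Lowering prices therefore leaves at most the base amount $P(0)$, while raising them as little as possible leads to the diameter tariff. A path of minimum diameter is a cheapest path for every increasing $P$, and the converse holds if $P$ is strictly increasing.

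**Example 3.** Let $x=(0,0)$, $m=(2,0)$ and $y=(4,0)$. One can travel from $x$ to $m$ via $u_1=(1,3)$ or via $v_1=(1,-4)$, and from $m$ to $y$ via $u_2=(3,4)$ or via $v_2=(3,-3)$. Taken separately, the two halves have the smallest diameter via $u_1$ and via $v_2$. Their concatenation is also the shortest $x$-$y$-path, but it has diameter $\|u_1-v_2\|=\sqrt{40}$. The path via $u_1$ and $u_2$ has diameter $5$.

## 3 Cheapest Tickets for the Diameter Tariff

**Definition 4.** We draw every edge as a straight segment. A graph on $V$ is *plane* if no edge contains a station other than its ends and two edges meet at most in a common end. A set $B\subseteq E$ is a set of *overpasses* if $(V,E\setminus B)$ is plane.

We assume that such a set $B$ is given and put $k:=|B|$. A smallest one can be found in time $O(2^kn^2)$ by first taking all edges that contain a third station and then branching on pairs of crossing edges.

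### 3.1 Two Alternatives per Face

Fix stations $x\neq y$. A *join* is an edge set $J$ in which exactly $x$ and $y$ have odd degree, and $V(J)$ denotes the stations incident with $J$. Every simple $x$-$y$-path is a join, and every join contains an $x$-$y$-path. It hence suffices to minimize $\operatorname{diam}V(J)$ over all joins.

We recall the even–odd rule. Let $\Gamma$ be a finite family of segments such that every point is an end of an even number of them. For a point $z$ on none of them, take a ray from $z$ that avoids all ends, and count the segments it meets. The parity of this number does not depend on the ray. It is locally constant, it changes once for each segment that $z$ crosses, and it is $0$ outside the convex hull of $\Gamma$.

We apply this rule to the edges of a join $J$ together with the beeline segment $\overline{xy}$, and we denote the parity by $\pi_J(z)$. Since $x,y\in V(J)$,
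$$\pi_J(z)=1\quad\Longrightarrow\quad z\in\operatorname{conv}V(J).\tag{1}$$

Let $G_0:=(V,E\setminus B)$, with unbounded face $F_\infty$. For a face $F$, let $\partial F$ be the set of edges that have $F$ on exactly one side. Fix $B'\subseteq B$ and a join $J_0$ with $J_0\cap B=B'$. An *assignment* $s$ gives every face $F$ a value $s_F\in\{0,1\}$, where $s_{F_\infty}=0$. Let $J(s)$ be the symmetric difference of $J_0$ and all sets $\partial F$ with $s_F=1$. The boundaries of the bounded faces form a basis of the cycle space of $G_0$. Hence $s\mapsto J(s)$ is a bijection onto the joins $J$ with $J\cap B=B'$.

Let $X$ be the set of stations that lie on $\overline{xy}$ or on an edge of $B'$. Around every station $v\notin X$, take a small disk that avoids these segments, all other stations, and all edges of $G_0$ not incident with $v$. The edges of $G_0$ at $v$ cut the disk into sectors, which we call the *corners* of $v$. Every corner lies in one face, and $\pi_{J_0}$ is constant on it.

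**Definition 5.** For a face $F$ and $i\in\{0,1\}$, let $S_{F,i}$ be the set of stations that have a corner in $F$ on which $\pi_{J_0}\ne i$. We add $X$ to $S_{F_\infty,0}$. For an assignment $s$, let $S(s):=\bigcup_F S_{F,s_F}$.

There are $O(n)$ corners, so these sets have total size $O(n)$.

**Example 6.** In Example 3, we have $X=\{x,m,y\}$ and two bounded faces. The two sets of the first face are $\{u_1\}$ and $\{v_1\}$, and those of the second are $\{u_2\}$ and $\{v_2\}$.

Whether a station belongs to $J(s)$ depends jointly on all faces around it. The next lemma shows that the convex hull is nevertheless generated by one separate contribution from each face.

**Lemma 7.** *For every assignment $s$, we have $\operatorname{conv}V(J(s))=\operatorname{conv}S(s)$.*

*Proof.* A generic ray enters or leaves a bounded face $F$ exactly when it crosses an edge of $\partial F$. So it crosses $\partial F$ an odd number of times if and only if it starts in $F$. On a corner in the face $F$, we therefore have
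$$\pi_{J(s)}\equiv\pi_{J_0}+s_F\pmod 2.\tag{2}$$
Thus $S(s)$ consists of $X$ and of the stations that have a corner with $\pi_{J(s)}=1$.

The set $X$ lies in $\operatorname{conv}V(J(s))$, because $x$, $y$ and the ends of the edges in $B'$ belong to $V(J(s))$. A corner with $\pi_{J(s)}=1$ lies in this hull by (1). So does its station, since the hull is closed. Hence $S(s)\subseteq\operatorname{conv}V(J(s))$.

Conversely, let $v\in V(J(s))\setminus X$, and let $e$ be an edge of $J(s)$ at $v$. As $v\notin X$, the edge $e$ belongs to $G_0$. The parity $\pi_{J(s)}$ changes when we cross $e$ inside the disk around $v$. So $v$ has a corner of parity $1$, and $V(J(s))\subseteq S(s)$. ∎

### 3.2 Networks with Few Overpasses

A finite set and its convex hull have the same diameter. For a threshold $D$, consider the 2-SAT formula $\Psi_D$ with the clause $s_{F_\infty}=0$ and the clauses
$$(s_F\ne i)\ \vee\ (s_{F'}\ne i')\qquad\text{whenever }\|u-v\|>D\text{ for some }u\in S_{F,i},\ v\in S_{F',i'}.$$
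Here $(F,i)=(F',i')$ is allowed. By Lemma 7, $s$ satisfies $\Psi_D$ if and only if $\operatorname{diam}V(J(s))\le D$.

> **Algorithm 1:** Diameter tariff: finding a cheapest path.
>
> **Input:** PTN $(V,E)$, overpasses $B$, stations $x\ne y$. **Output:** $x$-$y$-path $W$.
>
> 1. For every $B'\subseteq B$ that admits a join $J_0$ with $J_0\cap B=B'$:
>    - Compute such a join $J_0$ and the sets $S_{F,i}$.
>    - Find the smallest distance $D$ between two stations for which $\Psi_D$ has a solution $s$, and store $J(s)$.
> 2. Return an $x$-$y$-path contained in a stored join of smallest diameter.

**Theorem 8.** *In a PTN with $k$ overpasses, Algorithm 1 finds an $x$-$y$-path of minimum diameter with $O(2^kn^2\log n)$ arithmetic operations.*

*Proof.* For each $B'$, the stored join has minimum diameter among the joins with $J\cap B=B'$. So the best stored join is optimal among all joins, and every $x$-$y$-path in it is optimal.

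For the runtime, fix $B'$. Finding $J_0$ means finding an edge set of $G_0$ with prescribed degree parities. Such a set exists if and only if every component of $G_0$ contains an even number of stations of prescribed odd degree. It can then be found in a spanning forest in linear time. The value of $\pi_{J_0}$ on one corner is obtained in time $O(n)$ by following a ray. The formula $\Psi_D$ can be built in time $O(n^2)$ and solved in time linear in its size [APT79]. Binary search over the sorted distances needs $O(\log n)$ such formulas. ∎

In a plane PTN, the formula does not have to be written down. We search its implication graph with a geometric data structure, following an idea of Imai and Asano [IA86]. We use Chan's structure for dynamic convex hulls in three dimensions [Cha20]. By the usual lifting, it maintains $O(n)$ points in the plane under insertions, deletions and farthest-point queries in amortized time $O(\log^4n)$ per operation.

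**Theorem 9.** *In a plane PTN with integer coordinates in $[-U,U]$, $U\ge2$, an $x$-$y$-path of minimum diameter can be found with $O(n\log^4n\log U)$ arithmetic operations.*

*Proof.* Let $B=\emptyset$, and let $J_0$ be any simple $x$-$y$-path. The overlay of $G$ with $\overline{xy}$ has size $O(n)$ and can be built in time $O(n\log n)$. Traversing its faces, starting with the unbounded one, gives $\pi_{J_0}$ on all corners and hence all sets $S_{F,i}$.

Fix $D$. We regard $\alpha=(F,i)$ as the literal $s_F=i$. The implication graph of $\Psi_D$ has one arc for the clause $s_{F_\infty}=0$, which we store explicitly. It has an arc $\alpha\to\neg\beta$ whenever a point of $S_\alpha$ and a point of $S_\beta$ are more than $D$ apart. The strongly connected components, in topological order, decide satisfiability and give a solution [APT79]. They are found by one depth-first search in the graph and one in its reverse [Sha81].

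A depth-first search only needs to find an unvisited successor of the current literal $\alpha$. We store the points of all sets $S_\beta$ for which $\neg\beta$ is unvisited. Each station is stored once, with a list of these sets, and is deleted when its list becomes empty. We go through the points $u\in S_\alpha$ and ask for the stored point farthest from $u$. If its distance exceeds $D$, we obtain an unvisited successor. Otherwise we are finished with $u\in S_\alpha$, since the stored set only shrinks.

Every query either discovers a literal or finishes a point of one set. So the search takes $O(n)$ operations of the data structure. In the reverse graph, we store the sets $S_\alpha$ of the unvisited literals $\alpha$ and, at the literal $\neg\beta$, query the points of $S_\beta$.

One threshold thus costs $O(n\log^4n)$. Binary search over the integer $D^2\le8U^2$ completes the proof. ∎

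**Corollary 10.** *Let $p$ be a diameter tariff with an increasing price function $P$, on a PTN that is plane or has $O(\log n)$ overpasses.*

- *Algorithm 1 finds a cheapest path in polynomial time.*
- *If $P$ is also subadditive, this path is a cheapest ticket.*

*Proof.* This follows from Theorems 2 and 8. ∎

### 3.3 Networks with Many Overpasses

We now show that the exponent in Theorem 8 has the right order. The plane part of a network can add and compare large numbers, so overpasses are needed only to select the summands and to connect the gadgets.

**Lemma 11.** *Let $w_{r,j,i},b_r\in\{0,\dots,M\}$ be given for $r\in\{1,\dots,q\}$, $j\in\{1,\dots,N\}$ and $i\in\{0,1\}$. In time polynomial in $q$, $N$ and $M$, one can construct a series-parallel PTN with integer coordinates, a set of $6qN$ overpasses, stations $x,y$ and an integer $D^2$ such that an $x$-$y$-path of diameter at most $D$ exists if and only if some $\xi\in\{0,1\}^N$ satisfies*
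$$\sum_{j=1}^N w_{r,j,\xi_j}\le b_r\qquad\text{for all }r\in\{1,\dots,q\}.\tag{3}$$

*Proof.* Put
$$\Lambda:=2(M+q),\quad L:=20\Lambda+20,\quad H:=(q+1)(N+1)L+4,\quad R:=100H^2,\quad D^2:=4R^2+\tfrac12 .$$
We say that two stations *conflict* if their distance exceeds $D$.

*Positions.* Every station will be a point $(t,0)$ on the axis, an *upper* point $u^+(t,a)$ or a *lower* point $u^-(t,a)$, where
$$u^\pm(t,a):=\Bigl(t,\ \pm\bigl(R-\tfrac{t^2}{2R}\bigr)+\tfrac{25a}{R}\Bigr).$$
Here $t$ is an integer with $|t|\le H$, and the *level* $a$ lies in $\{0,\dots,\Lambda\}$. Scaling everything by $2R$ at the end makes the coordinates and $D^2$ integers.

Unless one of two stations is upper and the other is lower, their distance is at most $2H+R+1<D$. With $\eta:=25(a-a')-(t^2+t'^2)/2$, we have
$$\|u^+(t,a)-u^-(t',a')\|^2=(t-t')^2+\Bigl(2R+\frac\eta R\Bigr)^2=4R^2+100(a-a')-(t+t')^2+\frac{\eta^2}{R^2}.$$
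Since $|\eta|\le51H^2$, the last term is less than $1/2$. So these two points conflict if and only if $100(a-a')>(t+t')^2$.

Every upper or lower station will satisfy $|t-mL|\le4$ for an integer $m$, called its *site*. If two sites sum to zero, then $(t+t')^2\le64$. Otherwise $(t+t')^2\ge(L-8)^2\ge100\Lambda$. We obtain the following rule.

> (∗) Two stations conflict if and only if one is upper, the other is lower, their sites sum to zero, and the upper one has the larger level.

*Sliders.* A *slider* from $t$ to $t'>t$ with shift $w$ and range $b$ has the left terminal $(t-1,0)$ and the right terminal $(t'+1,0)$. For every $a\in\{0,\dots,b\}$, it contains *track* $a$, which is the path
$$(t-1,0),\quad u^-(t,a),\quad u^+(t',a+w),\quad(t'+1,0).$$
A slider is plane. Its first edges form a fan over $[t-1,t]$, its middle edges are vertical translates of each other over $[t,t']$, and its last edges form a fan over $[t',t'+1]$.

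*The network.* For every pair $(r,j)$, put $m:=r(N+1)+j$ and create the following parts. All three sliders have range $b_r$.

- The slider $A_{r,j,0}$ runs from $-mL-3$ to $-mL-2$ and has shift $w_{r,j,0}$.
- The slider $A_{r,j,1}$ runs from $-mL+2$ to $-mL+3$ and has shift $w_{r,j,1}$.
- The slider $C_{r,j}$ runs from $mL+2$ to $(m+1)L-2$ and has shift $0$.
- The two *markers* are $\mu_{r,j,0}:=u^-(-jL,r)$ and $\mu_{r,j,1}:=u^+(jL,q+r)$.

We connect the pairs $(r,j)$ in series, in lexicographic order. Let $z$ be the right terminal of the preceding slider $C$, or $z=x:=(0,0)$ for the first pair. For each $i\in\{0,1\}$, add three edges: from $z$ to $\mu_{r,j,i}$, from $\mu_{r,j,i}$ to the left terminal of $A_{r,j,i}$, and from the right terminal of $A_{r,j,i}$ to the left terminal of $C_{r,j}$. Let $y$ be the right terminal of $C_{q,N}$.

This PTN is series-parallel. The sliders lie in pairwise disjoint vertical strips, which contain neither $x$ nor a marker. Hence the $6qN$ connecting edges form a set of overpasses.

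*Equivalence.* A simple $x$-$y$-path chooses, for every $(r,j)$, an index $i_{r,j}$, a track $a_{r,j}$ of $A_{r,j,i_{r,j}}$ and a track $c_{r,j}$ of $C_{r,j}$.

The sites $\pm1,\dots,\pm N$ carry only markers. By (∗), the markers of the path are free of conflicts if and only if $i_{r,j}$ does not depend on $r$. In this case, write $i_{r,j}=\xi_j$.

For $m=r(N+1)+j$ with $j\le N$, the site $-m$ carries the upper and lower stations of the sliders $A_{r,j,i}$. The site $m$ carries the lower stations of $C_{r,j}$ and, if $j>1$, the upper stations of $C_{r,j-1}$. The site opposite to the upper stations of $C_{r,N}$ is empty. By (∗), there is no further conflict if and only if
$$a_{r,j}+w_{r,j,\xi_j}\le c_{r,j}\quad(1\le j\le N),\qquad c_{r,j-1}\le a_{r,j}\quad(2\le j\le N)$$
for all $r$. Since $a_{r,1}\ge0$ and $c_{r,N}\le b_r$, these inequalities imply (3). Conversely, if (3) holds, the partial sums $a_{r,j}:=\sum_{l<j}w_{r,l,\xi_l}$ and $c_{r,j}:=\sum_{l\le j}w_{r,l,\xi_l}$ are available tracks and satisfy them. ∎

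In One-in-Three SAT, every clause has three literals, and exactly one of them has to be true. The problem is NP-complete [Sch78]. By the sparsification lemma [IPZ01] and the standard linear-size reduction from 3-SAT, ETH gives a $\gamma>0$ such that instances with $N$ variables and at most $N$ clauses cannot be solved in time $O(2^{\gamma N})$. We pack the clauses into a few large numbers, as is common in lower bounds for integer programs with few constraints [FPRS18].

**Theorem 12.** *Deciding whether there is an $x$-$y$-path of diameter at most $D$ is NP-complete, even in series-parallel PTNs with integer coordinates. Unless ETH fails, it cannot be decided in time $2^{o(k)}$ times a polynomial in the input size, even if $k$ overpasses are given.*

*Proof.* Membership in NP is clear. Take an instance of One-in-Three SAT with $N$ variables and at most $N$ clauses, adding unused variables if necessary. Split the clauses into $g$ groups of at most $\lceil N/g\rceil$ clauses.

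Number the clauses of one group by $l=0,1,\dots$. Let $\sigma_l(\xi)\in\{0,1,2,3\}$ be the number of true literals in clause $l$, and let $\beta:=\sum_l4^l$. By uniqueness of base-$4$ expansions, all $\sigma_l(\xi)$ equal $1$ if and only if $\sum_l4^l\sigma_l(\xi)=\beta$. This is equivalent to
$$\sum_l4^l\sigma_l(\xi)\le\beta\qquad\text{and}\qquad\sum_l4^l\bigl(3-\sigma_l(\xi)\bigr)\le2\beta .$$
The left-hand sides are weighted counts of true and of false literals, so both inequalities have the form (3). Lemma 11 applies with $q=2g$ and $M=4^{\lceil N/g\rceil}$, and it gives $k=12gN$.

For $g=N$, the reduction is polynomial. This proves NP-hardness.

Now suppose that an algorithm as in the second claim exists. Together with the reduction, it runs in time $2^{o(k)}(gN4^{N/g})^c$, with a constant $c$ independent of $g$. Fix $g\ge4c/\gamma$. Then $k=O(N)$, and the runtime is at most $2^{\gamma N/2+o(N)}$. This contradicts ETH. ∎

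By Theorem 2, both lower bounds apply to the cheapest ticket problem for the diameter tariff, already for $P(t)=t$.

## 4 Combining Price and Travel Time

Many paths can have the same diameter, and passengers will prefer a fast one. In this section, the PTN is plane and every edge $e$ has a travel time $\tau(e)>0$. For a convex set $C$, let $G[C]$ be the subgraph induced by the stations in $C$.

### 4.1 Joins as Cuts

Let $a\ne b$ be stations that are extreme points of a convex set $C$ and are connected in $G[C]$. The line through $a$ and $b$ then meets $C$ exactly in $\overline{ab}$. We take this line to be horizontal and apply Section 3.1 to $G[C]$, with $a,b$ in place of $x,y$ and with $B=\emptyset$. For a bounded face $F$, let $S_F^+$ and $S_F^-$ be the stations above and below the line that have a corner in $F$. Put $S_0:=S_{F_\infty,0}$.

**Lemma 13.** *In this situation, there is a bijection $\Phi\mapsto J_\Phi$ from the sets of bounded faces of $G[C]$ to the $a$-$b$-joins of $G[C]$ with the following properties.*

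1. *An edge between two bounded faces belongs to $J_\Phi$ if and only if exactly one of them is in $\Phi$. For every other edge, membership in $J_\Phi$ depends on the membership of at most one face in $\Phi$.*
2. *$\operatorname{conv}V(J_\Phi)=\operatorname{conv}\bigl(S_0\cup\bigcup_{F\in\Phi}S_F^+\cup\bigcup_{F\notin\Phi}S_F^-\bigr)$, where $F$ ranges over the bounded faces.*

*Proof.* For a join $J$, define $\chi_J:=\pi_J$ above the line and $\chi_J:=1-\pi_J$ below it. A bounded face lies in $C$, so it meets the line only in $\overline{ab}$. Crossing $\overline{ab}$ inside the face changes both $\pi_J$ and the side of the line. Hence $\chi_J$ is constant on every bounded face. Let $\Phi$ be the set of bounded faces on which it equals $1$. As in (2), changing $s_F$ changes the value on $F$ and on no other face. This gives the bijection.

Now cross an edge $e$ at a generic point. If $e$ is not contained in the line, $\chi_J$ changes if and only if $e\in J$. If $e$ is contained in the line, we also cross $\overline{ab}$ and change sides, and these two effects cancel. This proves the first claim for edges between bounded faces. Every other edge lies in $\partial F$ for at most one bounded face $F$.

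Finally, a corner of a bounded face $F$ above the line has $\pi_J=1$ if and only if $F\in\Phi$. A corner below the line has $\pi_J=1$ if and only if $F\notin\Phi$. The second claim thus follows from Lemma 7. ∎

By the first property, $\tau(J_\Phi)$ is the weight of the cut $\Phi$ in the graph of adjacent bounded faces, plus terms that each depend on at most one face. Up to a constant, it is therefore the capacity of a source–sink cut. In particular, it is submodular in $\Phi$.

### 4.2 Fastest Paths without Surcharge

For an $x$-$y$-path with $d(W)=\|x-y\|$, the diameter tariff charges exactly the beeline price.

**Theorem 14.** *In a plane PTN, one minimum cut computation finds a fastest $x$-$y$-path among those with $d(W)=\|x-y\|$, or shows that there is none.*

*Proof.* Let $D:=\|x-y\|$, and let $C$ be the intersection of the closed disks of radius $D$ around $x$ and $y$. Every admissible path lies in $C$, so we may assume that $x$ and $y$ are connected in $G[C]$. Both are extreme points of $C$, and Lemma 13 applies.

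Each of the two closed halves into which $\overline{xy}$ cuts $C$ has diameter $D$ [CCJ90]. So two points of $C$ at distance more than $D$ lie on different sides of the line. Call two sets *far* if they contain two such points, one from each set. If $S_0$ is far from itself, no admissible path exists. Otherwise, by Lemma 13, $\operatorname{diam}V(J_\Phi)\le D$ is equivalent to the following conditions:

- $F\notin\Phi$ whenever $S_F^+$ is far from $S_0$;
- $F\in\Phi$ whenever $S_F^-$ is far from $S_0$;
- $F\in\Phi$ implies $F'\in\Phi$ whenever $S_F^+$ is far from $S_{F'}^-$.

With $\Phi$ as the source side, each condition is enforced by an arc of infinite capacity. If no finite cut exists, there is no admissible path. Otherwise, a minimum cut gives an admissible join of minimum travel time. Since simple paths are joins, a simple $x$-$y$-path in this join is optimal. ∎

### 4.3 Perimeter Tariff

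A somewhat more expensive repair allows us to optimize any weighted sum of price and travel time. For a finite set $S$, let $\rho(S)$ be half the perimeter of $\operatorname{conv}S$. If the hull is a segment, $\rho(S)$ is its length. By Cauchy's formula,
$$\rho(S)=\frac12\int h_S(\theta)\,d\theta,\qquad h_S(\theta):=\max_{v\in S}\langle v,\theta\rangle,\tag{4}$$
where $\theta$ runs through the unit circle. We write $\rho(W):=\rho(V(W))$.

**Definition 15.** The *perimeter tariff* with base amount $f\ge0$ and rate $\lambda\ge0$ is the fare structure $p(W)=f+\lambda\rho(W)$.

**Lemma 16.** *The perimeter tariff has the no-stopover and the no-elongation property, and $d(W)\le\rho(W)\le\frac\pi2d(W)$ for all paths $W$.*

*Proof.* By (4), $\rho$ is monotone under inclusion. This gives the no-elongation property and $d(W)\le\rho(W)$. The upper bound follows from $h_S(\theta)+h_S(-\theta)\le\operatorname{diam}S$.

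If $S$ and $S'$ share a point $v$, then $h_{S\cup S'}(\theta)+\langle v,\theta\rangle\le h_S(\theta)+h_{S'}(\theta)$. Integration yields $\rho(S\cup S')\le\rho(S)+\rho(S')$ and hence the no-stopover property. ∎

Lemma 13 does not apply directly, since $x$ and $y$ may lie in the interior of the hull of an optimal path. The next lemma deals with the two ends of the path.

**Lemma 17.** *In a plane PTN, let $W$ be an $x$-$y$-path whose hull $K:=\operatorname{conv}V(W)$ has interior points, and suppose that $W$ is a fastest $x$-$y$-path in $G[K]$. Let $a$ be the first vertex of the polygon $K$ on $W$, and let $a',a''$ be its neighboring vertices on $K$. Let $C_a\supseteq K$ be the cone with apex $a$ spanned by the rays through $a'$ and $a''$. Then every fastest $x$-$a$-path in $G[C_a]$ lies in $K$.*

*Proof.* Suppose that such a path $Q$ leaves $K$. Both $Q$ and $W$ are simple, since travel times are positive. Regard $Q$ as a curve. Let $Q'$ be its maximal initial part in $K$, and let $z$ be the end of $Q'$.

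The sets $K$ and $C_a$ coincide near every point of the sides $\overline{aa'}$ and $\overline{aa''}$ other than $a'$ and $a''$. Hence $z$ lies on the closed boundary arc of $K$ from $a'$ to $a''$ that avoids $a$.

All vertices of $K$ are stations of $W$, and $a'$ and $a''$ come after $a$. So the subpath $W''$ of $W$ between $a'$ and $a''$ is disjoint from $W[x,a]$. The union $W[x,a]\cup Q'$ connects $a$ to $z$ inside $K$. Since $a,a',z,a''$ lie in this cyclic order on the boundary of $K$, this union meets $W''$. Therefore $Q'$ meets $W''$, and as the PTN is plane, they share a station $v$.

We have
$$\tau(Q[x,v])\le\tau(Q)\le\tau(W[x,a])<\tau(W[x,v]).$$
Thus $Q[x,v]+W[v,y]$ lies in $K$ and is faster than $W$, a contradiction. ∎

> **Algorithm 2:** Perimeter tariff: minimizing travel time plus price.
>
> **Input:** plane PTN, travel times $\tau$, rate $\lambda$, stations $x\ne y$. **Output:** $x$-$y$-path $W$.
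>
> 1. If a simple $x$-$y$-path lies on the line through $x$ and $y$, store it.
> 2. For all non-collinear triples of stations $(a,a',a'')$ and $(b,b',b'')$ with $a\ne b$:
>    - Form the cones $C_a$ and $C_b$ as in Lemma 17, and put $C:=C_a\cap C_b$.
>    - Skip this choice unless $G[C_a]$ contains an $x$-$a$-path, $G[C]$ an $a$-$b$-path and $G[C_b]$ a $b$-$y$-path.
>    - Compute a fastest $x$-$a$-path $Q_a$ in $G[C_a]$ and a fastest $b$-$y$-path $Q_b$ in $G[C_b]$. Put $Y:=V(Q_a)\cup V(Q_b)$.
>    - Minimize $\psi(\Phi):=\tau(J_\Phi)+\lambda\rho\bigl(Y\cup V(J_\Phi)\bigr)$ over the sets $\Phi$ of Lemma 13.
>    - Take a simple $a$-$b$-path $W'$ in the optimal join, and store $Q_a+W'+Q_b$.
> 3. Return a stored path that minimizes $\tau+\lambda\rho$.

Perimeters are sums of square roots, so we use the real RAM model here, as in [DKP+15].

**Theorem 18.** *In a plane PTN with positive travel times, and for every $\lambda\ge0$, Algorithm 2 finds an $x$-$y$-path minimizing $\tau(W)+\lambda\rho(W)$ in polynomial time on a real RAM.*

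*Proof.* The apices $a$ and $b$ are extreme points of $C$, so Lemma 13 applies in Step 2.

We first show that $\psi$ is submodular. This is already known for $\tau(J_\Phi)$. Fix a direction $\theta$ and let $h_0:=h_{Y\cup S_0}(\theta)$. Since $a,b\in Y$, we have $\langle z,\theta\rangle\le h_0$ on $\overline{ab}$. The convex set $\{z\in C:\langle z,\theta\rangle>h_0\}$ therefore misses the line through $a$ and $b$ and lies on one side of it. By Lemma 13, the function $\Phi\mapsto h_{Y\cup V(J_\Phi)}(\theta)$ equals one of
$$\max\Bigl\{h_0,\ \max_{F\in\Phi}h_{S_F^+}(\theta)\Bigr\}\qquad\text{and}\qquad\max\Bigl\{h_0,\ \max_{F\notin\Phi}h_{S_F^-}(\theta)\Bigr\},$$
where empty maxima are ignored. Both functions are submodular. By (4), so is $\psi$.

A submodular function can be minimized with polynomially many evaluations and arithmetic operations [IFF01]. Evaluating $\psi$ takes one convex hull computation, and there are $O(n^6)$ choices in Step 2. The runtime is therefore polynomial.

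For correctness, let $W$ be an optimal path with hull $K$. It is a fastest $x$-$y$-path in $G[K]$, since a faster one would have a smaller objective value. In particular, it is simple. If $K$ is a segment, then $W$ is stored in Step 1, because a plane PTN contains at most one simple $x$-$y$-path on a given line.

Otherwise, let $a$ and $b$ be the first and the last vertex of $K$ on $W$. They are distinct. Consider the iteration in which $a',a''$ and $b',b''$ are their neighbors on $K$. Then $K\subseteq C$, and the iteration is not skipped. Lemma 17, applied to $W$ and to its reverse, gives $Y\subseteq K$. Since $W[a,b]$ is an $a$-$b$-join of $G[C]$ that lies in $K$,
$$\min_\Phi\psi(\Phi)\le\tau(W[a,b])+\lambda\rho(W).$$
Moreover, $\tau(Q_a)\le\tau(W[x,a])$ and $\tau(Q_b)\le\tau(W[b,y])$. The path stored in this iteration thus has objective value at most
$$\tau(Q_a)+\tau(Q_b)+\min_\Phi\psi(\Phi)\le\tau(W)+\lambda\rho(W).\qquad∎$$

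## 5 Conclusion

For increasing and subadditive price functions, the diameter tariff is the smallest increase of the beeline tariff that has the no-stopover and the no-elongation property. Its cheapest ticket problem is polynomial in plane networks. With $k$ overpasses, a factor $2^k$ in the runtime suffices, and under ETH the exponent cannot be made sublinear. The difficulty comes from crossings in the drawing, as it is present even when the underlying graph is series-parallel.

Several questions remain open. Theorem 14 finds a fastest path of diameter at most $D$ in a plane network only for $D=\|x-y\|$. For larger $D$, two stations on the same side of the beeline may be too far apart, and we do not know the complexity of this case. We also do not know whether the base $2$ in Theorem 8 can be lowered. Finally, the overpasses in Lemma 11 may cross many edges each, so a subexponential dependence on the number of crossings is not ruled out.

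## References

[AH00] E. M. Arkin and R. Hassin, Minimum-diameter covering problems, *Networks* 36 (2000), 147–155.

[APT79] B. Aspvall, M. F. Plass and R. E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, *Inform. Process. Lett.* 8 (1979), 121–123.

[CCJ90] B. N. Clark, C. J. Colbourn and D. S. Johnson, Unit disk graphs, *Discrete Math.* 86 (1990), 165–177.

[CF07] C. Chen and D. Freedman, Quantifying homology classes II: Localization and stability, arXiv:0709.2512, 2007.

[Cha20] T. M. Chan, Dynamic geometric data structures via shallow cuttings, *Discrete Comput. Geom.* 64 (2020), 1235–1252.

[DKP+15] J. M. Díaz-Báñez, M. Korman, P. Pérez-Lantero, A. Pilz, C. Seara and R. I. Silveira, New results on stabbing segments with a polygon, *Comput. Geom.* 48 (2015), 14–29.

[EB19] R. Euler and R. Borndörfer, A graph- and monoid-based framework for price-sensitive routing in local public transportation networks, *Proc. ATMOS*, 2019.

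[FPRS18] F. V. Fomin, F. Panolan, M. S. Ramanujan and S. Saurabh, On the optimality of pseudo-polynomial algorithms for integer programming, *Proc. ESA*, 2018.

[FX10] R. Fleischer and X. Xu, Computing minimum diameter color-spanning sets, *Proc. Frontiers in Algorithmics*, 2010.

[IA86] H. Imai and T. Asano, Efficient algorithms for geometric graph search problems, *SIAM J. Comput.* 15 (1986), 478–494.

[IFF01] S. Iwata, L. Fleischer and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM* 48 (2001), 761–777.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001), 512–530.

[KLA05] S. Kumar, T. H. Lai and A. Arora, Barrier coverage with wireless sensors, *Proc. MobiCom*, 2005.

[Sch78] T. J. Schaefer, The complexity of satisfiability problems, *Proc. STOC*, 1978.

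[Sha81] M. Sharir, A strong-connectivity algorithm and its applications in data flow analysis, *Comput. Math. Appl.* 7 (1981), 67–72.

[SU21] A. Schöbel and R. Urban, The cheapest ticket problem in public transport, arXiv:2106.10521, 2021.

[SU25] A. Schöbel and R. Urban, Fare structure design in public transport, arXiv:2502.08228, 2025.
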